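\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathrm{P}\left\{#1\right\}}
\newcommand{\Exp}[1]{\mathrm{Exp}(#1)}
\newcommand{\GA}{\text{FJ-GA}}
\newcommand{\FA}{\text{FJ-FA}}
\newcommand{\SM}{\text{FJ-SM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Download Time Bounds\\
for Storage Codes with Locality and Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akta\c{s}, Kadhe, Soljanin, and Sprintson bounded the download time of
systematic availability codes under Fork-Join access, assuming Poisson
arrivals, i.i.d.\ exponential service times, first-come first-served
queues, and immediate cancellation of redundant copies. This paper proves
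their bounds, for every locality, availability, and popularity profile,
from a single recursion for the departure times. The recursion shows that
shortening a service time never delays a request. Both lower bounds then
follow by setting suitable service times to zero, and the upper bounds
follow by a two-line induction. The proof needs no classification of
request service types and no analysis of the dependence between them.
\end{abstract}

\section{Introduction}
A storage code with locality $r$ and availability $t$ offers $t+1$ ways to
read an object: from its systematic server, or from any one of $t$ disjoint
recovery groups of $r$ servers \cite{Rawat}. For instance, if three servers
store $f_1$, $f_2$, and $f_1+f_2$, then $f_1$ can be read from the first
server or decoded from the other two. Under Fork-Join (FJ) access, a
request tries all $t+1$ ways at once and leaves when one of them succeeds.

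Cancellations tie the server queues together, and the servers of one
recovery group can drift arbitrarily far apart in their queues. The main
result of Akta\c{s}, Kadhe, Soljanin, and Sprintson
\cite[Theorems 2 and 3]{AKSS} is that the download time nevertheless lies
between the response time of a mixture of M/M/1 queues and that of an
M/G/1 queue. Here we give a simpler proof of this result.

\vspace{0.5ex}
\noindent\textbf{Contributions and organization of the paper:}
We work in the model of \cite{AKSS}, with Poisson arrivals and i.i.d.\
exponential service times, and prove both theorems in full. The idea is to
leave the access rule alone and change only the service times. Each
departure time is obtained from the arrival and service times by addition,
minimum, and maximum, so it cannot increase when a service time is replaced
by zero. Doing this for all requests for other objects gives the first
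lower bound. Doing it also at all but one server of each recovery group
leaves $t+1$ servers that move in lockstep, as one M/M/1 queue. This gives
the second lower bound.

In \cite{AKSS}, the M/M/1 bound is reached by redefining when a request
starts service, showing that requests depart in order, listing
$\binom{t+r-1}{r-1}$ service types, deriving and ordering their
distributions, and comparing with a Fast-Split-Merge system. The types of
successive requests are dependent. Our proof omits all of these steps,
because the queue it compares with has i.i.d.\ service times by
construction. The remaining inequalities are justified in \cite{AKSS} by
the observations that less traffic helps and that blocking hurts. The same
recursion proves both observations.

\vspace{0.5ex}
\noindent\textbf{Related work:}
Split-Merge upper bounds were used for coded storage by Joshi, Liu, and
Soljanin \cite{JLS}, and for availability codes by Kadhe, Soljanin, and
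Sprintson \cite{KSS}. The argument by service types appears for Simplex
codes in \cite{ANS}. That a fully replicated system behaves as a single
server whose service time is a minimum is known, see \cite{JSW}.

Monotone recursions are a classical tool for queues \cite{Loynes} and for
Fork-Join systems \cite{BMS}. The arguments closest to ours are those of
Raaijmakers, Borst, and Boxma \cite[Lemma 1]{RBB1},
\cite[Lemmas 1 and 2]{RBB2}, for jobs that need a fixed number of their
copies to finish on uniformly sampled servers. They use a workload
recursion, get an upper bound by induction on the largest workload, and get
a lower bound by deleting arrivals. Monotonicity is also central to
Stolyar's study of such systems \cite{Stolyar}. Our recursion and our
proofs of inequalities $(a)$ and $(c)$ below adapt these ideas to recovery
groups. The step we add is the reduction to replication by zero service
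times, which proves $(b)$ without discarding any request for the object.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:low} treats
an isolated request. The bounds are stated in Section~\ref{sec:queue}.
Section~\ref{sec:paths} derives the recursion, and
Section~\ref{sec:proofs} proves the bounds.

\section{System Model}
\label{sec:model}
\noindent\textbf{Data Storage Model:}
There are $k$ objects and $n$ servers. Object $i$ has a systematic server,
which forms the singleton $R_i^0$, and recovery groups
$R_i^1,\dots,R_i^t$ of $r$ servers each. The sets $R_i^0,\dots,R_i^t$ are
pairwise disjoint. Sets of different objects may overlap in any way.

\vspace{0.5ex}
\noindent\textbf{Content Access Model:}
A request for object $i$ places one copy at every server in
$R_i^0\cup\dots\cup R_i^t$. Each server works in first-come first-served
(FCFS) order. The request departs once all its copies in some $R_i^l$ have
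finished, and its other copies are canceled at that instant. Its
\emph{download time} is the time from its arrival to its departure.

\vspace{0.5ex}
\noindent\textbf{Request Arrival and Service Models:}
Request $j$ arrives at time $a_j$ and asks for object $o_j$. The arrivals
are Poisson with rate $\lambda$, and the $o_j$ are i.i.d.\ with
$\Prob{o_j=i}=p_i$. The copy of request $j$ at server $v$ has service time
$S_{j,v}\sim\Exp{\mu}$. Arrivals, objects, and the service times of all
copies are independent. We put $S_{j,v}=0$ if request $j$ has no copy at
$v$, and write $S_j=(S_{j,1},\dots,S_{j,n})$.

\vspace{0.5ex}
\noindent\textbf{Notation:}
For $y\in\mathbb{R}^n$, let
\[
  \varphi_i(y)=\min_{0\le l\le t}\ \max_{v\in R_i^l} y_v .
\]
This is the time at which object $i$ can be decoded if server $v$ delivers
at time $y_v$. The function $\varphi_i$ is nondecreasing in each
coordinate, and adding a constant to all coordinates adds that constant to
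$\varphi_i$. We write $z^+=\max\{z,0\}$, and $\beta$ for the beta function.

\section{Download Time Under Low-Traffic Regime}
\label{sec:low}
If request $j$ finds the system empty, its download time is
$Y_j=\varphi_{o_j}(S_j)$. We repeat the computation of its law from
\cite{AKSS} to keep the paper self-contained.

\begin{theorem}
\label{thm:low}
The $Y_j$ are i.i.d., and whatever the popularities,
\begin{equation}
  \Prob{Y_j>x}=e^{-\mu x}\bigl(1-(1-e^{-\mu x})^r\bigr)^t,\quad x\ge0 .
  \label{eq:Y}
\end{equation}
Moreover, $\E{Y_j}=\eta$ and $\E{Y_j^2}=2\sigma/\mu^2$, where
\begin{align*}
  \eta&=\frac{1}{\mu r}\,\beta\Bigl(t+1,\frac1r\Bigr),\\
  \sigma&=\sum_{h=0}^{t}\binom{t}{h}(-1)^h
          \sum_{l=0}^{rh}\binom{rh}{l}\frac{(-1)^l}{(l+1)^2}.
\end{align*}
\end{theorem}
\begin{proof}
The pairs $(o_j,S_j)$ are i.i.d. Given $o_j=i$, the maxima over the
disjoint sets $R_i^l$ are independent, which gives \eqref{eq:Y}. For the
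mean, integrate \eqref{eq:Y} with the substitution $u=(1-e^{-\mu x})^r$.
For the second moment, expand both powers in \eqref{eq:Y} binomially and
use $\int_0^\infty 2xe^{-cx}\,\mathrm{d}x=2/c^2$ with $c=(l+1)\mu$.
\end{proof}

\section{Download Time Under Queuing Regime}
\label{sec:queue}
The bounds compare three systems, named as in \cite{AKSS}.

\vspace{0.5ex}
\noindent\textbf{General Arrival (FJ-GA):}
This is the system of Section~\ref{sec:model}.

\vspace{0.5ex}
\noindent\textbf{Fixed Arrival (FJ-FA):}
All requests ask for one object. In \cite{AKSS}, that object may change
between busy periods. The download time has the same law either way,
because each busy period starts empty and all objects have the same access
structure up to relabeling the servers.

\vspace{0.5ex}
\noindent\textbf{Split-Merge (FJ-SM):}
Requests wait in a central FCFS queue, and each enters the servers only
after the previous one has departed. This is a single-server queue with
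service times $Y_j$.

\vspace{0.5ex}
Let $T_{\GA,\lambda}$, $T_{\FA,\lambda}$, and $T_{\SM,\lambda}$ be the
steady-state download times at arrival rate $\lambda$. By this we mean the
limit in distribution, as $m\to\infty$, of the download time of the $m$th
request to an initially empty system. Section~\ref{sec:paths} shows that
the limit always exists in $[0,\infty]$. Terms with $p_i=0$ are omitted
from all sums.

\begin{theorem}[{\cite[Theorem 2]{AKSS}}]
\label{thm:tail}
In the model of Section~\ref{sec:model}, for all $\lambda>0$ and $x\ge0$,
\begin{align*}
  \Prob{T_{\GA,\lambda}>x}
    &\stackrel{(a)}{\ge}\sum_{i=1}^k p_i\,\Prob{T_{\FA,p_i\lambda}>x}\\
    &\stackrel{(b)}{\ge}\sum_{i=1}^k p_i\,e^{-((t+1)\mu-p_i\lambda)^+x},\\
  \Prob{T_{\GA,\lambda}>x}&\stackrel{(c)}{\le}\Prob{T_{\SM,\lambda}>x},\\
  \Prob{T_{\FA,\lambda}>x}&\stackrel{(d)}{\le}\Prob{T_{\SM,\lambda}>x}.
\end{align*}
\end{theorem}

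The positive part in $(b)$ has no effect under the condition
$\lambda\max_i p_i<(t+1)\mu$, which is implicit in \cite{AKSS}. It only
extends the statement to overloaded systems.

\begin{theorem}[{\cite[Theorem 3]{AKSS}}]
\label{thm:mean}
In the model of Section~\ref{sec:model}, if $\lambda\max_i p_i<(t+1)\mu$,
then
\[
  \E{T_{\GA,\lambda}}\ge\sum_{i=1}^k\frac{p_i}{(t+1)\mu-p_i\lambda}.
\]
If $\lambda\eta<1$, then
\[
  \E{T_{\GA,\lambda}}\le\eta+\frac{\lambda\sigma}{\mu^2(1-\lambda\eta)}.
\]
\end{theorem}

The proofs are in Section~\ref{sec:proofs}. They use two textbook facts
about the steady-state response time $T$ of a single-server FCFS queue with
Poisson arrivals of rate $\alpha$ \cite{Asmussen}. If the service times are
i.i.d.\ $\Exp{\gamma}$, then
\begin{equation}
  \Prob{T>x}=e^{-(\gamma-\alpha)^+x},
  \label{eq:mm1}
\end{equation}
so that $T=\infty$ when $\alpha\ge\gamma$. If they are i.i.d.\ copies of
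$Z$ with $\alpha\E{Z}<1$, then the Pollaczek--Khinchine formula gives
\begin{equation}
  \E{T}=\E{Z}+\frac{\alpha\E{Z^2}}{2(1-\alpha\E{Z})}.
  \label{eq:pk}
\end{equation}

\section{Sample Paths of the Fork-Join System}
\label{sec:paths}
Feed an empty system with finitely many requests, whose service times may
be any nonnegative numbers. Let $D_j$ be the departure time of request $j$.
Let $B_{j,v}$ be the later of $a_j$ and the time by which all copies of
earlier requests have left server $v$. For the first request,
$B_{j,v}=a_j$. Write $B_j=(B_{j,1},\dots,B_{j,n})$.

\begin{lemma}
\label{lem:mono}
For every request $j$ and server $v$,
\begin{align}
  D_j&=\varphi_{o_j}(B_j+S_j),\label{eq:D}\\
  B_{j+1,v}&=\max\bigl\{a_{j+1},\,B_{j,v},\,
             \min\{B_{j,v}+S_{j,v},\,D_j\}\bigr\}.\label{eq:B}
\end{align}
Consequently, shortening service times or deleting requests never delays
the departure of a remaining request.
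\end{lemma}
\begin{proof}
By FCFS, the copy of request $j$ at $v$ finishes at $B_{j,v}+S_{j,v}$
unless it is canceled first. No copy of request $j$ is canceled before
$D_j$, which gives \eqref{eq:D}. The copy leaves $v$ at time
$\min\{B_{j,v}+S_{j,v},D_j\}$, which gives \eqref{eq:B}. If there is no
copy at $v$, then $S_{j,v}=0$, and \eqref{eq:B} correctly reduces to
$B_{j+1,v}=\max\{a_{j+1},B_{j,v}\}$.

The right sides of \eqref{eq:D} and \eqref{eq:B} are nondecreasing in
$B_j$, $S_j$, and $D_j$. By induction, every departure time is
nondecreasing in every service time. Finally, a copy with zero service time
never occupies its server. For the other requests, deleting request $j$ is
therefore the same as setting $S_j=0$.
\end{proof}

For comparison, in an initially empty single-server FCFS queue with service
times $Z_j$, request $j$ starts at time $b_j$ and departs at time
$b_j+Z_j$, where $b_j=a_j$ for the first request and
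\begin{equation}
  b_{j+1}=\max\{a_{j+1},\,b_j+Z_j\}.
  \label{eq:single}
\end{equation}

\noindent\textbf{Steady state:}
Following Loynes \cite{Loynes}, number the requests $\dots,-2,-1,0$, and
let $a_0=0$, so that the earlier arrivals form a Poisson process on
$(-\infty,0)$. Let $T^{(m)}$ be the download time of request $0$ when only
requests $-m,\dots,0$ are present. It has the law of the download time of
the $(m+1)$th request to an empty system. By Lemma~\ref{lem:mono},
$T^{(m)}$ is nondecreasing in $m$. Its limit in $[0,\infty]$ is thus the
steady-state download time. The same construction applies to
\eqref{eq:single}. Hence an inequality between departure times that holds
on every finite input also holds in steady state.

\section{Proofs of Theorems~\ref{thm:tail} and~\ref{thm:mean}}
\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\textbf{Lower bound $(a)$:}
Condition on $o_0=i$, and delete all requests for other objects. By
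Lemma~\ref{lem:mono}, request $0$ departs no later than before. The
remaining arrivals before time $0$ are Poisson with rate $p_i\lambda$, so
they form an FJ-FA system at that rate. Letting $m\to\infty$, we get
\[
  \Prob{T_{\GA,\lambda}>x\mid o_0=i}\ge\Prob{T_{\FA,p_i\lambda}>x}.
\]
Multiply by $p_i$ and sum over $i$.

\vspace{0.5ex}
\noindent\textbf{Lower bound $(b)$:}
In the FJ-FA system for object $i$, fix a set $V$ that consists of one
server from each of $R_i^0,\dots,R_i^t$. Set all service times outside $V$
to zero. By Lemma~\ref{lem:mono}, this delays no request. In the modified
system, \eqref{eq:B} gives $B_{j,v}=a_j$ for all $j$ and all $v\notin V$.
Each maximum in $\varphi_i(B_j+S_j)$ is therefore attained in $V$, and
\[
  D_j=\min_{v\in V}\,(B_{j,v}+S_{j,v}).
\]
Define $b_j$ by \eqref{eq:single} with $Z_j=\min_{v\in V}S_{j,v}$. If
$B_{j,v}=b_j$ for all $v\in V$, as holds for the first request, then
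$D_j=b_j+Z_j$, and \eqref{eq:B} gives $B_{j+1,v}=b_{j+1}$ for all $v\in V$.
By induction, the modified system has the departure times of this
single-server queue. The $Z_j$ are i.i.d.\ $\Exp{(t+1)\mu}$, so
\eqref{eq:mm1} with $\alpha=p_i\lambda$ gives $(b)$ term by term.

\vspace{0.5ex}
\noindent\textbf{Upper bounds $(c)$ and $(d)$:}
Define $b_j$ by \eqref{eq:single} with $Z_j=Y_j$, so that $b_j+Y_j$ is the
departure time of request $j$ in FJ-SM. In FJ-GA, if $B_{j,v}\le b_j$ for
all $v$, as holds for the first request, then
\begin{align*}
  D_j&\le b_j+\varphi_{o_j}(S_j)=b_j+Y_j,\\
  B_{j+1,v}&\le\max\{a_{j+1},b_j,D_j\}\le b_{j+1}.
\end{align*}
By induction, $D_j\le b_j+Y_j$ for all $j$, which gives $(c)$. The law of
$T_{\SM,\lambda}$ does not depend on the popularities, so $(d)$ is the case
$p_1=1$ of $(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Integrating $(a)$ and $(b)$ over $x\ge0$ gives the lower bound. Integrating
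$(c)$ gives $\E{T_{\GA,\lambda}}\le\E{T_{\SM,\lambda}}$. To evaluate the
right side, use \eqref{eq:pk} with $\alpha=\lambda$ and the moments in
Theorem~\ref{thm:low}.
\end{proof}

\begin{remark}
\label{rem:general}
The exponential law was used only to evaluate the single-server queues.
Suppose instead that the service times are i.i.d.\ with any distribution
$G$ on $[0,\infty)$. The same proof gives $(a)$, $(c)$, and $(d)$
unchanged. It gives $(b)$ with the $i$th exponential replaced by the
response time tail of an M/G/1 queue with arrival rate $p_i\lambda$, whose
service time is the minimum of $t+1$ independent samples from $G$. For the
shifted exponential law $\Delta+\Exp{\mu}$, this minimum has law
$\Delta+\Exp{(t+1)\mu}$.
\end{remark}

\section{Conclusions and Future Directions}
The download time bounds of \cite{AKSS} follow from the recursion
\eqref{eq:D}--\eqref{eq:B}. Zero service times give the lower bounds, and a
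common bound on all $B_{j,v}$ gives the upper bounds.

The comparison of FJ-GA with FJ-FA at the same arrival rate for locality
two \cite[Lemma 3]{AKSS}, and the M/G/1 approximations of that paper, are
separate statements. We have neither used nor reproved them. It would be
interesting to find an equally short proof of that comparison, and to see
whether a less drastic shortening of the service times yields a tractable
lower bound that depends on the locality $r$.

\end{document}
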